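# Minimality with Many Sensitive Values: An e/ℓ Bound for Greedy Grouping in the Random-Worlds Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who knows how a table was anonymized can discard every input on which the algorithm would have behaved differently. Cormode, Li, Li and Srivastava measured this "minimality attack" on Greedy Grouping, an algorithm designed to be vulnerable to it. For binary ℓ-diversity, where a single value is sensitive, they proved that an attacker with a uniform prior reaches confidence less than $e/\ell$. They conjectured the same bound for simple ℓ-diversity, where many values are sensitive at once.

In this paper we prove the conjectured bound, for the same attacker and every integer $\ell\ge2$. We show that (a) the confidence is less than $e/\ell$ for every tuple and every sensitive value, whatever the size and contents of the group, and no smaller constant works for all ℓ; (b) among groups of a given size at most $\ell(\ell-2)$, the binary case is exactly the worst; and (c) both upper bounds also hold for Randomized Greedy Grouping. The proof reads a group backwards and controls how far the frequent values can crowd another value towards its end.

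## 1. INTRODUCTION

A common way to publish sensitive data is to divide the tuples into groups and hide which member of a group holds which value. Simple ℓ-diversity [7, 11] requires that no sensitive value fill more than a $1/\ell$ fraction of a group. The intended consequence is that nobody can be linked to a value with confidence above $1/\ell$. This can fail when the algorithm is public [10, 13]. If groups are made only as large as necessary, then a large group is evidence that certain smaller ones were not diverse.

How much is that evidence worth? Cormode et al. [2] studied the question for Greedy Grouping (GG), which adds buckets of ℓ tuples to a group until the group is diverse. Their main result [2, Theorem 6] bounds the confidence of an attacker with a uniform prior by $e/\ell$, provided that only one value is sensitive. For an attribute such as diagnosis or occupation, however, many values need protection. In [2, Section 4.2] they suggest that the worst case still has a single frequent sensitive value, so that $e/\ell$ remains valid, and they support the bound by experiment. We know of no later proof, even with a larger constant.

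Two difficulties arise with many values. First, the attacker learns only that *some* value was too frequent in each rejected prefix, and that value may change from one prefix to the next. The exact count of possible worlds in [2] no longer applies. Second, values compete for positions. When some values are drawn towards the front of a group, the others are pushed towards the back, so the first bucket need not carry the greatest risk for a given value.

**Contributions and Organization.** Section 2 gives the model, which is that of [2]: ℓ is an integer, and all assignments of a group's values to its tuples are equally likely a priori. In this model we obtain the following results.

We give a method for bounding the probability that a prefix ends in a given sensitive value. It reduces a problem with arbitrarily many values to inequalities in three integers (Section 3).

We prove the bound $e/\ell$ for GG under simple ℓ-diversity, with any set of sensitive values. This contains the bound of [2] as the case of one sensitive value. The result holds whichever bucket prefixes are known to have failed, and so it also covers the randomized algorithm (Section 4).

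We prove the finer assertion, that one frequent value is exactly the worst case, for groups of at most $\ell-2$ buckets (Section 4). For longer groups we prove $e/\ell$ but leave the exact worst case open.

## 2. GROUPING AND MINIMALITY

Each tuple has a quasi-identifier (QI), known to the attacker, and a value of the sensitive attribute (SA). Some of the SA values, possibly all, are designated *sensitive*. Throughout, $\ell\ge2$ is an integer and $k=\ell-1$. Appendix A discusses related work.

### 2.1 Privacy Guarantees

**Simple ℓ-diversity.** A multiset of $t$ values is *diverse* if each sensitive value occurs in it at most $t/\ell$ times. Every published group must be diverse.

**Binary ℓ-diversity** is the case in which exactly one value is sensitive.

### 2.2 Grouping Methods

**Greedy Grouping (GG)** [2] sorts the tuples by their QIs and cuts the list into buckets of ℓ tuples. It starts a group with the first unused bucket and appends buckets until the group is diverse. A final group that never becomes diverse is discarded. The output reveals the members of each group and their multiset of values. Groups are not split further.

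**Randomized Greedy Grouping (RGG)** [2] behaves in the same way, except that it extends an already diverse group with a fixed probability $\gamma$, independently each time.

### 2.3 The Attacker's Belief

Fix a diverse group $G$ with buckets $b_1,\dots,b_m$. A *world* is an ordering of its $m\ell$ values, with copies of a value treated as distinct. The $s$-th entry is the value of the $s$-th tuple. Under the *random worlds assumption*, all worlds are equally likely before the algorithm is taken into account.

**DEFINITION 1 (ADMISSIBLE WORLDS).** *Let $J\subseteq\{1,\dots,m-1\}$. A world is* $J$-admissible *if, for each $j\in J$, its first $j\ell$ entries are not diverse. When such worlds exist, $p_x(b_i)$ denotes the fraction of them in which a fixed tuple of $b_i$ has value $x$.*

By symmetry, the choice of tuple within $b_i$ does not matter. GG produces $G$ exactly in the worlds admissible for $J=\{1,\dots,m-1\}$, and the conditions for different groups involve different tuples. For this $J$, therefore, $p_x(b_i)$ is the attacker's posterior belief.

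For $m\ge2$, put

$$\beta(m,\ell)=\prod_{j=1}^{k}\Bigl(1+\frac{m-1}{mk-j}\Bigr).$$

The $j$-th factor equals $1+1/\bigl(k+\frac{k-j}{m-1}\bigr)$. Hence $\beta(m,\ell)$ is nondecreasing in $m$, starts at $\beta(2,\ell)=2$, and tends to $(1+1/k)^k<e$. We use one result from earlier work.

**THEOREM 2 ([2, Theorem 6 and its proof]).** *Let $m\ge2$. Order $m$ positive and $m\ell-m$ negative values uniformly at random, subject to the first $j$ buckets containing at least $j+1$ positives for all $1\le j<m$. Then the expected number of positives in the first bucket is $\beta(m,\ell)$.*

## 3. ANALYSIS OF THE LAST POSITION

We expose a world from its end. At each stage, what remains is a multiset, and we ask how likely it is to end in a fixed sensitive value $x$. The set $J$ is fixed throughout this section.

### 3.1 Frequent Values

Let $C$ be a multiset of $t$ values, with $c_z$ copies of $z$. We write $C-z$ and $C+z$ for the removal and addition of one copy.

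Let $W(C)$ count the orderings of $C$ whose first $j\ell$ entries are not diverse for every $j\in J$ with $j\ell<t$. Let $W^+(C)=0$ if $t/\ell\in J$ and $C$ is diverse, and let $W^+(C)=W(C)$ otherwise. For nonempty $C$, sorting the orderings by their last entry gives

$$W(C)=\sum_z c_z\,W^+(C-z). \tag{1}$$

When $W(C)>0$, the fraction of these orderings that end in $x$ is

$$\pi(C)=c_x\,W^+(C-x)/W(C),$$

taken to be $0$ if $c_x=0$. Our first observation is that a copy of a more frequent sensitive value is no more likely to come last than a copy of a less frequent one.

**CLAIM 3.** *Let $y$ and $z$ occur in $C$, with $y$ sensitive. If $z$ is not sensitive, or if $c_z\le c_y$, then $W^+(C-y)\le W^+(C-z)$.*

This is a Schur-convexity statement, of a kind familiar for multinomial probabilities [8, 9]. All proofs are in the Appendix.

### 3.2 Barriers

Claim 3 suggests why crowding limits itself. If $x$ is very likely to come last, then the most frequent value is unlikely to come last. Its share of the remaining prefix then tends to grow, which makes the earlier constraints easier to meet and reduces the pressure on $x$. The next definition makes this quantitative.

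**DEFINITION 4 (BARRIER).** *Let $\ell\ge3$. A function $\Lambda(t,a)\ge0$ on pairs of positive integers is a* barrier *if the following hold for all integers $t>\ell$ and $1\le r<a\le t-r$. Write*

$$s=t-1,\quad \Lambda_0=\Lambda(t,a),\quad \Lambda_+=\Lambda(s,a),\quad \Lambda_-=\Lambda(s,a-1),\quad q=\frac{as}{t(s+\Lambda_+)}.$$

*(B1) $\Lambda_0\ge\Lambda_+$.*

*(B2) If $t=j\ell+1$, where $j=a-1$, then $j(k-1)(j+\Lambda_0)\ge(jk+1)(j+\Lambda_+)$.*

*(B3) For all other $t$,*

$$\frac1{r+\Lambda_0}\le\frac{1-q}{r+\Lambda_+}+\frac{q}{r+\Lambda_-}.$$

**THEOREM 5.** *Let $\Lambda$ be a barrier and $x$ a sensitive value. Suppose $C$ has $t$ entries, $r$ copies of $x$, largest sensitive count $a\ge1$, and $W(C)>0$. Then*

$$\pi(C)\le\frac{r+\Lambda(t,a)}{t+\Lambda(t,a)}.$$

*If $r=a$, then $\pi(C)\le r/t$.*

Thus the attacker's knowledge is worth at most $\Lambda(t,a)$ extra copies of $x$, however many other values there are.

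## 4. ANALYSIS OF GREEDY GROUPING

### 4.1 Bounds for Simple ℓ-diversity

To bound $p_x(b_i)$, we move backwards from $b_i$ for as long as $x$ fills more than a $1/\ell$ fraction of the prefix. If this lasts all the way to the first bucket, Theorem 2 applies. Otherwise we stop at a prefix in which $x$ has share at most $1/\ell$, and we apply Theorem 5. Appendix D constructs a barrier that gives $e/\ell$ at every such prefix. This yields our main theorem.

**THEOREM 6.** *Let $\ell\ge2$, and let $G$ be a diverse group of $m$ buckets, with any set of sensitive values. For every $J$ that has an admissible world, every sensitive value $x$ and every $1\le i\le m$,*

$$p_x(b_i)<\frac e\ell .$$

*In particular, under the random worlds assumption this bounds the attacker's belief for every group output by GG with simple ℓ-diversity.*

The constant cannot be lowered uniformly in ℓ, even if all values are sensitive. Let $x$ occur $m$ times and every other value once. Only $x$ can then make a bucket prefix fail, so for GG Theorem 2 gives $p_x(b_1)=\beta(m,\ell)/\ell$. As $m$ and ℓ grow, $\beta(m,\ell)$ tends to $e$.

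A second barrier shows that this example is extremal for short groups, and for the early buckets of every group.

**THEOREM 7.** *In the setting of Theorem 6, if $m\ge2$ and $i\le\max\{1,\ell-2\}$, then $p_x(b_i)\le\beta(m,\ell)/\ell$. Hence for $2\le m\le\ell-2$, the largest belief over all $m$-bucket groups output by GG is exactly $\beta(m,\ell)/\ell$.*

### 4.2 Randomized Grouping

For RGG, the analysis in [2, Theorem 7] treats the first bucket under binary ℓ-diversity. Since our results allow any $J$, they remove both restrictions.

**THEOREM 8.** *Under the random worlds assumption, the upper bounds of Theorems 6 and 7, for the same ranges of $i$ and $m$, hold for the attacker's belief about any group output by RGG with simple ℓ-diversity, for every $\gamma$.*

## 5. CONCLUSIONS AND FUTURE WORK

For an attacker with a uniform prior, the $e/\ell$ guarantee for greedy grouping does not depend on how many values are sensitive. It holds for every tuple, with or without randomized merging.

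It remains open whether $\beta(m,\ell)/\ell$ bounds the belief in the later buckets of long groups. Our proof also treats all sensitive values symmetrically, through Claim 3. It therefore does not cover value-dependent thresholds, $t$-closeness [5], or attackers whose priors correlate QIs with SAs [4].

# APPENDIX

## A. EARLIER WORK ON METHOD-BASED ATTACKS

Wong et al. [10] and Zhang et al. [13] observed that knowledge of the algorithm can defeat a privacy condition that the output satisfies. Much of the subsequent work changes the algorithm to remove the leak. Examples are transparent ℓ-diversity [12], algorithm-safe publishing [3], and the $k$-jump strategy [6]. In the other direction, Cohen [1] used minimality to undo hierarchical generalization. That attack recovers QI values, which our attacker is assumed to know already.

The closest work is that of Cormode et al. [2], who bounded the leak of an algorithm left unrepaired. The algorithms GG and RGG, the formula for $\beta(m,\ell)$, the extremal example and the conjecture studied here all come from their paper. Majorization, first-return decompositions and comparison with a barrier function are standard tools. What we add is the inequality of Theorem 5, barriers that satisfy it, and the reduction that joins them to the binary case.

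## B. EXAMPLES WITH SEVERAL SENSITIVE VALUES

Let $\ell=3$, and let all values be sensitive.

On the buckets $(x,x,y)$, $(y,y,z_1)$, $(z_2,z_3,z_4)$, GG outputs a single group. The first prefix fails only because of $x$, and the second only because of $y$. No single value explains why the group grew.

Next, suppose that GG outputs a group with values $y,y,x,z_1,z_2,z_3$. Both copies of $y$ must lie in $b_1$, and $x$ is equally likely to occupy each remaining position. Hence $p_x(b_1)=1/12$ and $p_x(b_2)=1/4$. The monotonicity across buckets in [2, Theorem 8] therefore fails when there are several sensitive values.

## C. DETAILED TECHNICAL MATERIAL

### C.1 Proof of Claim 3

PROOF. Assume $y\ne z$ and put $D=C-y-z$. We must show that $W^+(D+z)\le W^+(D+y)$. If $z$ is not sensitive, this holds because replacing a copy of $z$ by $y$ cannot make a prefix diverse.

For sensitive $z$, we use induction on $|D|$, over all multisets $D$ with at least as many copies of $y$ as of $z$. If the two counts are equal, which includes $D=\emptyset$, exchanging the names $y$ and $z$ gives equality. Otherwise the hypothesis applies to $D-u$ for every entry $u$ of $D$. Summing over entries with multiplicity, (1) gives

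$$W(D+z)=W^+(D)+\sum_{u\in D}W^+(D-u+z)\le W^+(D)+\sum_{u\in D}W^+(D-u+y)=W(D+y).$$

The largest sensitive count in $D+y$ is at least that in $D+z$, so the inequality passes to $W^+$. □

### C.2 Proof of Theorem 5

PROOF. If $r=a$, then Claim 3 and (1) give $W(C)\ge t\,W^+(C-x)$, so $\pi(C)\le r/t$. If $t\le\ell$, there are no constraints and $\pi(C)=r/t$. Both cases imply the stated bound, as does $\pi(C)=0$.

We proceed by induction on $t$. We may assume that $t>\ell$, $1\le r<a$, and $W^+(C-x)=W(C-x)>0$. Put $N=t-r\ge a$, and use the notation of Definition 4.

If exactly one sensitive value has count $a$, call it $y$. Removing $y$ lowers the largest sensitive count to $a-1$, and every other removal leaves it at $a$. Define

$$w_\pm=\frac{s+\Lambda_\pm}{r+\Lambda_\pm}=1+\frac{N-1}{r+\Lambda_\pm}.$$

Set $w_z=w_+$ for $z\ne x,y$. Set $w_y=0$ if $t=(a-1)\ell+1$, and $w_y=w_-$ otherwise. We claim that for each $z\ne x$ in $C$,

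$$W^+(C-z)\ge w_z\,r\,W^+(C-z-x). \tag{2}$$

With $W(C-z)$ on the left, this follows from the induction hypothesis, or from (1) if $W(C-z)=0$. The quantities $W(C-z)$ and $W^+(C-z)$ can differ only if $s=j\ell$ with $j\in J$ and $C-z$ is diverse. In that case $C-x$ is not diverse, so $a\ge j+1$. This forces $z=y$ and $a=j+1$, so $w_z=0$. Thus (2) holds.

Applying (1) and the induction hypothesis to $C-x$ gives

$$\sum_{z\ne x}c_z\,W^+(C-x-z)=\bigl(1-\pi(C-x)\bigr)W(C-x)\ge\frac{N}{s+\Lambda_+}\,W(C-x).$$

Let $\theta$ be the fraction of this sum contributed by $y$, with $\theta=0$ if there is no such $y$. By Claim 3, $\theta\le a/N$. Multiplying (2) by $c_z$ and summing, we obtain

$$\frac{1-\pi(C)}{N\,\pi(C)}\ge\frac{(1-\theta)w_++\theta w_y}{s+\Lambda_+}. \tag{3}$$

It remains to show that the right side of (3) is at least $1/(r+\Lambda_0)$.

Suppose that $t=j\ell+1$ with $j=a-1$. The right side is then $(1-\theta)/(r+\Lambda_+)$. Since $r\le j$, we have $N\ge jk+1$. By (B2) and (B1),

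$$1-\theta\ge\frac{j(k-1)}{jk+1}\ge\frac{j+\Lambda_+}{j+\Lambda_0}\ge\frac{r+\Lambda_+}{r+\Lambda_0},$$

as required.

For all other $t$, the right side of (3) equals

$$\frac{1-q'}{r+\Lambda_+}+\frac{q'}{r+\Lambda_-},\qquad q'=\frac{\theta(N-1)}{s+\Lambda_+}.$$

Here $0\le q'\le q$, because $(N-1)/N\le s/t$. The expression is linear in $q'$. It is at least $1/(r+\Lambda_0)$ at $q'=0$ by (B1), and at $q'=q$ by (B3). □

### C.3 Proof of Theorem 8

PROOF. The probability that RGG closes $G$ after its last bucket is the same in every world. The posterior weight of a world is therefore proportional to

$$\prod_{j=1}^{m-1}\Bigl(\gamma+(1-\gamma)\,\mathbf 1[\text{the first }j\ell\text{ entries are not diverse}]\Bigr).$$

Expanding the product writes the posterior as a mixture, over $J$, of the uniform distributions on $J$-admissible worlds. Theorems 6 and 7, proved below, apply to each of them. □

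## D. ANALYSIS OF GREEDY GROUPING

### D.1 Reducing to prefixes in which $x$ is not too frequent

**LEMMA 9.** *In the setting of Theorem 6, let $m\ge2$ and $\alpha\ge\beta(m,\ell)/\ell$. Suppose that $\pi(C)\le\alpha$ whenever $\ell\le|C|\le i\ell$, $W(C)>0$ and $c_x\le|C|/\ell$. Then $p_x(b_i)\le\alpha$.*

PROOF. Draw a uniform admissible world. Let $C_s$ be the multiset of its first $s$ entries, and let $n(s)$ be the number of copies of $x$ in $C_s$. Given the entries after position $s$, the first $s$ entries are uniform over the orderings counted by $W(C_s)$. Position $s$ then holds $x$ with probability $\pi(C_s)$. In particular, $p_x(b_i)=\mathsf E[\pi(C_{i\ell})]$.

Suppose that $s>\ell$ and $n(s)>s/\ell$. If position $s$ holds $x$, exchanging positions $s-1$ and $s$ preserves admissibility. Indeed, only the prefix of length $s-1$ can change, and if its values change then it contains all $n(s)$ copies of $x$ and is not diverse. The exchange is injective, so

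$$\pi(C_s)\le\mathsf E\bigl[\pi(C_{s-1})\mid\text{entries after position }s\bigr]. \tag{4}$$

Let $\sigma$ be the largest $s\in[\ell,i\ell]$ with $n(s)\le s/\ell$. Let $A$ be the event that there is no such $s$, and put $\sigma=\ell$ on $A$. The event $\sigma<s$ is determined by the entries after position $s$. Applying (4) on that event for $s=i\ell,\dots,\ell+1$ gives

$$p_x(b_i)\le\mathsf E[\pi(C_\sigma)].$$

Outside $A$, we have $\pi(C_\sigma)\le\alpha$ by assumption. On $A$, we have $\pi(C_\sigma)=n(\ell)/\ell$.

Let $\tau$ be the least $j\ge1$ with $n(j\ell)\le j$. Since $G$ is diverse, $\tau\le m$. Moreover $A=\{\tau>i\}$, because $n(j\ell)\ge j+1$ implies $n(s)>s/\ell$ for $j\ell\le s<(j+1)\ell$.

Condition on $\tau=h>i$ and on the entries after position $h\ell$. Then $n(h\ell)=h$. The first $h$ buckets are uniformly ordered subject only to $n(j\ell)\ge j+1$ for $j<h$, since these conditions imply all the constraints with $j<h$ in $J$. By Theorem 2, the conditional mean of $n(\ell)/\ell$ is $\beta(h,\ell)/\ell\le\alpha$. Averaging completes the proof. □

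### D.2 Construction of a sequence

From now on $\ell\ge3$, so $k\ge2$. The main barrier is built from a sequence indexed by the *level* $H=\ell a-t$, which measures how far a multiset is from being diverse. Put

$$v_*=\frac{\ell-e}{ek},\qquad v_1=\dots=v_k=v_*,\qquad v_\ell=\frac{kv_*}{k-1}.$$

Thus $kv_*+1=\ell/e$. For $H\ge\ell$, let $v_{H+1}$ be the solution $v>v_H$ of

$$(k-1+1/v)(v-v_H)=v_H-v_{H-k}. \tag{5}$$

The left side equals $(k-1)(v-v_H)+1-v_H/v$, which increases from $0$ to infinity. The solution therefore exists and is unique. We write

$$\psi_H=\frac1{v_H}-1,\quad \psi_*=\frac1{v_*}-1,\quad d_H=v_{H+1}-v_H,\quad S_H=v_H-v_{H-k},\quad P_H=v_{H+1}-v_{H-k}.$$

In this notation, for $H\ge\ell$,

$$S_H=(k+\psi_{H+1})\,d_H,\qquad P_H=(\ell+\psi_{H+1})\,d_H. \tag{6}$$

We also use $\Gamma(v)=(1-v)^2/v$, which decreases on $(0,1]$. The goal of this subsection is to show that $\psi_H$ stays positive and decays slowly. We begin with the first $k$ steps.

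**LEMMA 10.** *Let $\ell\le H\le2k$, $P=P_H$ and $v=v_{H+1}=v_*+P$. Then $P\le1/(k+2)$, $v\le2/5$, $kP\le\Gamma(v)$, and*

$$(3k-1)P\le(1-v)\bigl(\ell/e+(k-1)P\bigr), \tag{7}$$

$$2kP+\frac{3\ell}{\ell+2}\Bigl((k-2)P^2+(1-2v_*)P+\frac{\ell v_*}{ek}\Bigr)\le(1-v)\bigl(\ell/e+kP\bigr). \tag{8}$$

PROOF. We exhibit $\bar P$ such that all five inequalities hold for $P=\bar P$ and $v=\bar v:=v_*+\bar P$, and such that

$$\frac{v_*}{k-1}\,\kappa^k\le\bar P,\qquad\text{where }\kappa=1+\frac1{k-1+1/\bar v}. \tag{9}$$

To see that this suffices, we show by induction that $v_{\ell+j}-v_*\le\kappa^jv_*/(k-1)$ for $0\le j\le k$. Equality holds for $j=0$. Given the bound for some $j<k$, the number $v'=v_*+\kappa(v_{\ell+j}-v_*)$ is at most $\bar v$ by (9). With $H=\ell+j$, the left side of (5) at $v'$ is then at least the right side, so $v_{\ell+j+1}\le v'$.

It follows that $P\le\bar P$ and $v\le\bar v$, which gives the first three inequalities. With the factor $1-v$ fixed at $1-\bar v$, the left side minus the right side of each of (7) and (8) increases with $P$. So these two follow as well.

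For $2\le k\le9$, take $\bar P$ from Table 1. In each row $\bar P\le1/(k+2)$ and $\bar v\le2/5$, so $k\bar P\le9/11<\Gamma(2/5)\le\Gamma(\bar v)$.

| $k$ | $\bar P$ | (9), left | (7), left | (7), right | (8), left | (8), right |
|---|---|---|---|---|---|---|
| 2 | 0.070 | 0.0637 | 0.350 | 1.030 | 0.445 | 1.092 |
| 3 | 0.131 | 0.1301 | 1.048 | 1.233 | 1.155 | 1.327 |
| 4 | 0.131 | 0.1305 | 1.441 | 1.471 | 1.492 | 1.557 |
| 5 | 0.121 | 0.1204 | 1.694 | 1.715 | 1.690 | 1.792 |
| 6 | 0.110 | 0.1094 | 1.870 | 1.960 | 1.818 | 2.029 |
| 7 | 0.100 | 0.0996 | 2.000 | 2.205 | 1.907 | 2.267 |
| 8 | 0.100 | 0.0914 | 2.300 | 2.451 | 2.145 | 2.512 |
| 9 | 0.090 | 0.0839 | 2.340 | 2.693 | 2.157 | 2.748 |

*Table 1: Values at $P=\bar P$, $v=\bar v$. Left sides are rounded up and right sides down.*

For $k\ge10$, take $\bar P=1/(k+2)$. Since $v_*=1/e-(1-1/e)/k$, we have $\bar v\le13/(12e)<2/5$. Hence

$$\kappa^k\le e^{k/(k+1.5)}\le e\,\frac{k+1.5}{k+3}.$$

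Inequality (9) now follows from $(k-1.7)(k+1.5)(k+2)\le k(k-1)(k+3)$, whose sides differ by $0.2k^2-0.05k+5.1>0$.

Next, $\bar v\le\ell/(ek)$ gives $\Gamma(\bar v)>1.086-e/\ell$. This exceeds $k\bar P=1-2/(\ell+1)$, because $(e-2)/\ell+2/(\ell(\ell+1))<0.081$ for $\ell\ge11$.

Finally, replace $1-\bar v$ by $0.6$ and note that $0.6\,\ell/e>2.42$. Then (7) follows from $(2.4k-0.4)\bar P<2.4$. The three terms in the large parentheses of (8) are at most $1/16$, $1/12$ and $1.1/e^2$, with sum less than $0.3$. So (8) follows from $1.4k\bar P+0.9<2.3$. □

To control later steps, we use the sums

$$F_H=\sum_{j=1}^k(v_H-v_{H-j}),\qquad H\ge\ell.$$

**LEMMA 11.** *For all $H\ge\ell$, we have $v_H<1$, $P_H\le1/(k+2)$, and*

$$0<F_H\le v_H-1-\ln v_H-\frac{0.63}{k-1}. \tag{10}$$

PROOF. Put $u_j=d_j/v_{j+1}$. We have $F_\ell=v_\ell$, and (6) gives $F_{j+1}-F_j=kd_j-S_j=d_j-u_j$. Therefore

$$0<F_H=v_H-\sum_{j=\ell}^{H-1}u_j. \tag{11}$$

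Assume inductively that $v_H<1$ and that $P_j\le1/(k+2)$ for $\ell\le j<H$. For $H=\ell$ this holds by Lemma 10. For these $j$,

$$u_j=\frac{P_j}{kv_{j+1}+1}\le\bar u:=\frac{e}{\ell(\ell+1)},$$

and $\sum u_j<1$ by (11). Since $-\ln(1-u)\le u+u^2/(2(1-u))$,

$$\ln\frac{v_H}{v_\ell}=-\sum_j\ln(1-u_j)\le\sum_ju_j+\frac{\bar u}{2(1-\bar u)}.$$

Write $h=k-1$. As $v_\ell=e^{-1}\bigl(1-(e-2)/h\bigr)$, we have $\ln v_\ell\le-1-0.718/h-0.257/h^2$. Substituting in (11) gives

$$F_H\le v_H-1-\ln v_H-\frac{0.718}h-\frac{0.257}{h^2}+\frac{1.36}{h^2+5h+3}.$$

This proves (10), because

$$(0.088h+0.257)(h^2+5h+3)-1.36h^2=h\,(0.088h^2-0.663h+1.549)+0.771,$$

and the quadratic on the right has negative discriminant.

For $0<v\le1$,

$$\Gamma(v)-2(v-1-\ln v)=1/v-v+2\ln v\ge0. \tag{12}$$

Thus $F_H\le\Gamma(v_H)/2$. Also $F_H\le v_H$ by (11), and multiplying gives $F_H^2\le(1-v_H)^2/2$. Hence $S_H\le F_H<k(1-v_H)$. The left side of (5) at $v=1$ therefore exceeds the right side, so $v_{H+1}<1$.

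It remains to bound $P_H$. For $H\le2k$, use Lemma 10. For $H>2k$, let $P'$ be the largest of $P_{H-k},\dots,P_{H-1}$, and let $\psi=\psi_{H+1}>0$. By (6), each of $d_{H-k},\dots,d_{H-1}$ is at most $P'/(\ell+\psi)$. So is $d_H=S_H/(k+\psi)$. Hence $P_H\le P'\le1/(k+2)$. □

**LEMMA 12.** *For all $H\ge\ell$, we have $kP_H\le\Gamma(v_{H+1})$.*

PROOF. Suppose that $H$ is the first index at which this fails. By Lemma 10, $H>2k$. Abbreviate $v=v_{H+1}$, $\psi=\psi_{H+1}$, $P=P_H$, $F=F_{H+1}$ and $\Gamma=\Gamma(v)$. Then $\Gamma<kP<1$.

We first bound $\Gamma-2F$ from below. As a function of $\zeta=-\ln v$, the expression in (12) has derivative $\Gamma$. The function $\Gamma^{3/2}$ has derivative $\frac32\Gamma\sqrt{\Gamma+4}$, which is at most $\frac32\sqrt5\,\Gamma$ while $\Gamma\le1$. Both functions vanish at $\zeta=0$. Together with (10), this gives

$$\Gamma-2F\ge0.298\,\Gamma^{3/2}+\frac{1.26}{k-1}. \tag{13}$$

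For $k=2$ this contradicts $\Gamma<1$ and $F>0$. So assume $k\ge3$.

The function $\min\{1,\Gamma(\cdot)\}$ is 6-Lipschitz on $(0,1]$, since $|\Gamma'(u)|=u^{-2}-1<6$ for $u\ge(3-\sqrt5)/2$. For $H-k\le j<H$, Lemma 11 and the choice of $H$ therefore give

$$kP_j\le\min\{1,\Gamma(v_{j+1})\}\le\Gamma+6P<(k+6)P.$$

By (6), each of $d_{H-k},\dots,d_{H-1}$ is at most

$$D=\frac{(k+6)P}{k(\ell+\psi)},$$

and so is $d_H=S_H/(k+\psi)$. Now $P=\sum_{j=0}^kd_{H-k+j}$ and $F=\sum_{j=0}^kj\,d_{H-k+j}$. Expanding the square,

$$P^2=\sum_{j=0}^kd_{H-k+j}\Bigl(d_{H-k+j}+2\sum_{0\le j'<j}d_{H-k+j'}\Bigr)\le D\,(P+2F).$$

Rearranging, and using $kP>\Gamma$ and $\psi\ge\sqrt\Gamma$, we get

$$2F\ge kP\,\frac{k+\psi-6/k}{k+6}\ge\Gamma\,\frac{k+\sqrt\Gamma-6/k}{k+6}.$$

We combine this with (13). The maximum of $c\Gamma-b\Gamma^{3/2}$ over $\Gamma\ge0$ is $4c^3/(27b^2)$, so

$$\frac{1.26}{k-1}\le\frac{6(1+1/k)\,\Gamma-(0.298k+2.788)\,\Gamma^{3/2}}{k+6}\le\frac{32(1+1/k)^3}{(k+6)(0.298k+2.788)^2}.$$

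For $k=3$, the left side is $0.63$ and the right side is less than $0.622$. For $k\ge4$, we have $(k-1)(1+1/k)^3<k+2$, so the inequality implies

$$1.26<\frac{32(k+2)}{(k+6)(0.298k+2.788)^2}.$$

The right side decreases for $k\ge4$ and is less than $1.22$ at $k=4$. Each case is a contradiction. □

**LEMMA 13.** *For $H>2k$,*

$$H\,(\psi_{H-k}-\psi_{H+1})\le\psi_{H+1}\,(\ell+\psi_{H+1}).$$

PROOF. We first show that $(H+k-1)\psi_H$ is nondecreasing for $H\ge\ell$. With $\delta_H=1-v_H$ and $Y_H=1/\psi_H=v_H/\delta_H$, this says

$$Y_{H+1}-Y_H=\frac{d_H}{\delta_H\delta_{H+1}}\le\frac{Y_H}{H+k-1}. \tag{14}$$

For $H\le2k$, it suffices that $(3k-1)d_H\le v_H\delta_{H+1}$. After multiplication by $\ell+\psi_{H+1}$, this is (7), because

$$(\ell+\psi_{H+1})\,v_H=kv_{H+1}+1-P_H=\ell/e+(k-1)P_H.$$

For $H>2k$, Lemma 12 can be written as $k\delta_{H-k}\le(k+\psi_{H+1})\delta_{H+1}$. By (6), and by (14) at earlier indices,

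$$k(Y_{H+1}-Y_H)\le\frac{S_H}{\delta_H\delta_{H-k}}=Y_H-Y_{H-k}\le\frac{kY_H}{H+k-1}.$$

This proves (14).

Now let $H>2k$. By monotonicity, $(H+k)\psi_{H+1}\ge(H-1)\psi_{H-k}$, and so

$$H(\psi_{H-k}-\psi_{H+1})\le\psi_{H+1}\Bigl(\ell+\frac{\ell}{H-1}\Bigr).$$

Also $(H+k)\psi_{H+1}\ge2k\psi_\ell\ge3k$, since $v_\ell\le2/5$. Hence $(H-1)\psi_{H+1}\ge6k^2/(3k+1)\ge\ell$, and the lemma follows. □

### D.3 The main barrier

**LEMMA 14.** *With $H=\ell a-t$, the following function is a barrier:*

$$\Lambda(t,a)=\begin{cases}t\,\psi_H/\ell, & H\ge\ell,\\[2pt] (a-1)\,\psi_*+1/(kv_*), & H\le k.\end{cases}$$

PROOF. The function is positive by Lemma 11. The levels belonging to $\Lambda_+$ and $\Lambda_-$ are $H+1$ and $H-k$. Condition (B2) concerns exactly the level $H=k$.

*Case 1: $H<k$.* Here $\Lambda_0=\Lambda_+\ge\Lambda_-$, so (B1) and (B3) hold.

*Case 2: $H=k$.* With $j=a-1$,

$$j+\Lambda_0=\frac{jk+1}{kv_*},\qquad j+\Lambda_+=\frac j{v_\ell}=\frac{j(k-1)}{kv_*}.$$

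So (B1) holds, and (B2) holds with equality.

In the remaining cases $H\ge\ell$, and (B1) holds because $\psi_H>\psi_{H+1}>0$. We use the subscripts $0,+,-$ on $v$ and $\psi$ for the levels $H$, $H+1$, $H-k$. Put

$$\xi=\frac{\ell a}t=1+\frac Ht,\qquad \nu=\ell+\psi_+,\qquad P=P_H,\qquad d=d_H=\frac P\nu .$$

Then $q=\xi/\nu$, and $q<1$ by its definition. For each of the three subscripts, let $X_\bullet=\ell(r+\Lambda_\bullet)$. Condition (B3) becomes

$$\frac1{X_0}\le\frac{1-q}{X_+}+\frac q{X_-}. \tag{15}$$

*Case 3: $\ell\le H\le2k$.* Here $v_-=v_*$. Since $t>\ell$, we have $a\ge3$. Hence $t\ge\ell+2$ and $\xi\le3\ell/(\ell+2)$.

Put $\eta=\ell r-t$, so that $\eta\le H-\ell\le k-1$. Using $\ell(a-2)\le s-1$, we find

$$X_0=\eta+\frac t{v_0},\qquad X_+=\eta+1+\frac s{v_+},\qquad X_-\le\eta+1+\frac s{v_*}+\frac{\ell}{ekv_*}.$$

Let $(V,X)$ equal $(v_+,X_+)$ with probability $1-q$ and $(v_*,X_-)$ with probability $q$. Put $M=v_0X_0=t+\eta v_0>0$. Since $1/X\ge2V/M-V^2X/M^2$, inequality (15) holds if

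$$\mathsf E[V^2X]\le M\,(2\,\mathsf E[V]-v_0).$$

After substituting the expressions for $X_+$ and $X_-$, it is enough to show

$$t\,(v_0-\mathsf E[V])+\eta\,\mathsf E[(V-v_0)^2]+q\,\frac{\ell v_*}{ek}\le\mathsf E[V(1-V)]. \tag{16}$$

Since $qP\ge d$, the terms satisfy

$$t\,(v_0-\mathsf E[V])=\frac{HP}\nu,\qquad \mathsf E[(V-v_0)^2]=qP^2-2qPd+d^2\le qP^2,$$

$$\mathsf E[V(1-V)]=v_+(1-v_+)-qP(1-2v_*-P).$$

Multiply (16) by $\nu$ and use $\nu v_+=\ell/e+kP$. We see that (16) follows from

$$HP+\xi\Bigl((k-2)P^2+(1-2v_*)P+\frac{\ell v_*}{ek}\Bigr)\le(1-v_+)(\ell/e+kP),$$

which holds by (8).

*Case 4: $H>2k$.* Now $X_0=\ell r+t\psi_0$ and $X_\pm=\ell r+s\psi_\pm$. Inequality (15) is equivalent to

$$X_0-X_+\ge q\,(X_--X_+)\,X_0/X_-. \tag{17}$$

The left side is $t(\psi_0-\psi_+)+\psi_+$. Put $\mu=(\psi_--\psi_+)/\nu$. Using $s\le t$ and then $\ell r\le\xi t$, we bound the right side by

$$\xi\mu\,\frac{s(\ell r+t\psi_0)}{\ell r+s\psi_-}\le t\mu\,\frac{\xi(\xi+\psi_0)}{\xi+\psi_-}=t\mu\Bigl(\xi-\frac{\xi(\psi_--\psi_0)}{\xi+\psi_-}\Bigr)\le t\mu\Bigl(\xi-1+\frac{v_-}{v_0}\Bigr).$$

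The last step uses $\xi\ge1$. By (6), $\mu v_-/v_0=d/(v_0v_+)=\psi_0-\psi_+$. The right side of (17) is therefore at most $t(\psi_0-\psi_+)+H\mu$. Lemma 13 gives $H\mu\le\psi_+$, which proves (17). □

### D.4 Calculation of the bounds

In terms of odds, the bound of Theorem 5 reads

$$\frac{\pi(C)}{1-\pi(C)}\le\frac{r+\Lambda(t,a)}{t-r}\qquad(r<t). \tag{18}$$

PROOF OF THEOREM 6. The cases $\ell=2$ and $m=1$ are immediate, so let $\ell\ge3$ and $m\ge2$. Consider $C$ with $W(C)>0$ and $r\le t/\ell$. If $r=0$ or $r=a$, then $\pi(C)\le1/\ell$. Otherwise we apply (18) with the barrier of Lemma 14.

If $H\ge\ell$, the odds are at most $(1+\psi_H)/k\le1/(kv_*)$. If $H\le k$, put $j=a-1$. Then $r\le j$ and $t\ge j\ell+1$, so the odds are at most

$$\frac{j+j\psi_*+1/(kv_*)}{jk+1}=\frac1{kv_*}.$$

In both cases $\pi(C)\le1/(1+kv_*)=e/\ell$. Lemma 9 gives $p_x(b_i)\le e/\ell$. The inequality is strict because $p_x(b_i)$ is rational. □

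PROOF OF THEOREM 7. Since $\beta(m,\ell)\ge2$, it suffices to show that $\pi(C)\le2/\ell$ for the multisets in Lemma 9. This is clear when $t=\ell$ or $r=0$, which settles $i=1$. Otherwise $j\ell<t\le(j+1)\ell$ for some $1\le j\le k-2$.

Define

$$R_0=0,\qquad R_j=\frac{jk+1}{j(k-1)}\,(R_{j-1}+1)\quad(j\ge1),$$

and let $\Lambda(t,a)=R_j-j$ for $j\ell<t\le(j+1)\ell$. This function is nonnegative, nondecreasing in $t$ and independent of $a$, so (B1) and (B3) hold. Condition (B2) holds with equality. Hence $\Lambda$ is a barrier.

Put $\omega_j=(k-1)R_j/(jk+1)$. Then $\omega_1=1$, and for $j\ge2$,

$$j\,\omega_j=1+(j-1)\,\omega_{j-1}+\frac{j\,\omega_{j-1}}{k-1}.$$

By induction, $\omega_j\le1+(j+1)/(k-1)\le2$ for $j\le k-2$. In the inductive step, bound the first occurrence of $\omega_{j-1}$ by $1+j/(k-1)$ and the second by $2$.

If $r\le j$, the odds in (18) are at most $R_j/(jk+1)\le2/(k-1)$. Otherwise $r=j+1$ and $t=(j+1)\ell$, and the odds are at most

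$$\frac{R_j+1}{(jk+1)+(k-1)}\le\frac2{k-1}.$$

Thus $\pi(C)\le2/\ell$, and Lemma 9 gives the upper bound. The example following Theorem 6 attains it. □
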